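# A short proof of the rate of convergence for sparse tensor normal graphical models

Claude

*Autonomous unpublished manuscript*

*AMS subject classifications:* 62F12, 62H12

*Keywords:* Gaussian graphical model; Identifiability; $\ell_1$ penalized likelihood; Rate of convergence; Tensor normal distribution

## Abstract

He, Yin, Li and Wang (2014, Theorem 3) state that the $\ell_1$ penalized likelihood of a $K$-way tensor normal model has a local optimum at which each precision matrix converges as fast as if the others were known. We show that the statement, read literally, is false. It becomes true when the scales of the factors are fixed by determinants and two conditions used tacitly in the original proof are made explicit. None of these three amendments can be omitted. We give a short proof of the amended theorem for every $K$, with the original objective function and the original rate in every mode. The dimensions and sparsity levels of the modes need not be comparable. The proof holds one precision matrix at its true value, which restores a rotational symmetry that the Lasso penalty destroys.

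## 1. Introduction

Measurements indexed by several factors, such as gene, time and experimental condition, form a tensor. The tensor normal model [6] assigns one precision matrix to each mode, and the zeros of that matrix define a graph. Penalized likelihood estimation was studied for two modes by Leng and Tang [8] and Yin and Li [15], and for $K$ modes by He, Yin, Li and Wang [5]. The main high dimensional result of [5], its Theorem 3, asserts that some local minimizer of the penalized objective satisfies

$$\|\widehat\Omega_k-\Omega_k^0\|_F^2=O_p\Big(\frac{m_k(m_k+s_k)\log m_k}{Nm}\Big),\qquad k=1,\dots,K. \tag{1}$$

Here $N$ is the sample size, $m_k$ is the dimension of mode $k$, $m=\prod_k m_k$, and $s_k$ counts the non-zero off-diagonal entries of $\Omega_k^0$.

The proof in [5] follows Lam and Fan [7]. Sun and Khare [12] pointed out that it controls only part of the boundary of a neighborhood and does not impose the identifiability constraint. For $K=2$ they gave a new proof under a determinant constraint. Their bound is a joint one, so both modes receive the slower of the two normalized rates, and it needs a further assumption on the sample size. Lyu et al. [9] obtain the rate (1) for a different estimator, the output of one sweep of an alternating algorithm started within bounded distance of the truth. Franks et al. [3] and He and Cheng [4] treat the unpenalized estimator by geodesic convexity.

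In this paper we prove (1) for every $K$ and every mode. Theorem 3 of [5] cannot be proved word for word, because it is false as printed. We make three amendments, and give for each a counterexample to the theorem without it.

* The normalization $\Omega_k(1,1)=1$, $k\ge2$, is replaced by a determinant normalization, as in [12]. The overall scale is carried by a mode of largest dimension.
* The rate in (1) is assumed to tend to zero. The proof in [5] uses this after its equation (A.27).
* The constant in the lower bound on the tuning parameters is assumed to be large enough. The proof in [5] uses this in its inequality $J_3(k)-L_2(k)\ge0$.

To bound the error in mode $k$, we compare the estimator with the best fit whose $k$-th factor is held at its true value. That fit does not change when the standardized data are rotated in mode $k$. Apart from a scale component, its score in mode $k$ is therefore centered, and Gaussian concentration bounds it. The argument of Rothman et al. [11] for a single precision matrix then finishes the proof. This avoids the term-by-term expansion of the Kronecker product and the nested constants of [5], as well as the splitting of the interaction term by supports in [12]. Sparsity enters the estimates only in the last step.

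Several ingredients come from earlier work. Sun and Khare [12] observed that a determinant constraint makes the mixed trace term negligible. Inequality (10) below is a crude form of an expansion estimate of Pisier used in [3]. He and Cheng [4] combined Lipschitz dependence of a constrained minimizer, rotation invariance and Gaussian concentration in the unpenalized problem, where the symmetry is present from the start. Holding one block of parameters fixed is a leave-one-out device, as in [2]. Its role here is to recover the symmetry in the presence of the penalty.

Section 2 sets out the model and the conditions. Section 3 describes the objective function near the truth. Section 4 states the theorem and the counterexamples, and Section 5 concludes. All proofs are in the Appendix.

## 2. Tensor normal model and penalized likelihood

Let $Y_1,\dots,Y_N$ be independent $m_1\times\cdots\times m_K$ tensors with $\mathrm{vec}(Y_i)\sim\mathrm N(0,\Sigma_K^0\otimes\cdots\otimes\Sigma_1^0)$, and let $\Omega_k^0=(\Sigma_k^0)^{-1}$. As in [5], $K$ is fixed and every $m_k\to\infty$ as $N\to\infty$. We label the modes so that $m_1=\max_k m_k$. The objective function of [5] is

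$$q(\Omega_1,\dots,\Omega_K)=-\sum_{k=1}^K\frac m{m_k}\log\det\Omega_k+\mathrm{tr}\big[S(\Omega_K\otimes\cdots\otimes\Omega_1)\big]+\sum_{k=1}^K\lambda_k|\Omega_k|_{\rm off}, \tag{2}$$

where $S=N^{-1}\sum_i\mathrm{vec}(Y_i)\mathrm{vec}(Y_i)^T$ and $|\Omega|_{\rm off}=\sum_{i\ne j}|\Omega(i,j)|$. Put

$$n=Nm,\qquad r_k^2=(m_k+s_k)\log m_k/n,$$

so that the rate in (1) is $m_kr_k^2$. We assume that, for positive constants $\tau,c_0,c_1$ and every $k$,

$$\tau^{-1}\le\lambda_{\min}(\Sigma_k^0)\le\lambda_{\max}(\Sigma_k^0)\le\tau, \tag{3}$$

$$c_0^2\,\frac{m\log m_k}{m_kN}\le\lambda_k^2\le c_1^2\Big(1+\frac{m_k}{s_k+1}\Big)\frac{m\log m_k}{m_kN}, \tag{4}$$

$$m_kr_k^2\to0. \tag{5}$$

Conditions (3) and (4) are conditions (7) and (8) of [5].

The distribution determines the factors only up to scalars with product one. We minimize $q$ over positive definite matrices subject to

$$\det\Omega_k=\det\Omega_k^0,\qquad k=2,\dots,K. \tag{6}$$

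The true factors can always be scaled so that these determinants equal one. This preserves the graphs, preserves (3) with $\tau^K$ in place of $\tau$, and makes (6) free of unknown quantities.

We work in standardized coordinates. Let $x\in\mathbb R^n$ stack the $N$ vectors $n^{-1/2}(\Omega_K^0\otimes\cdots\otimes\Omega_1^0)^{1/2}\mathrm{vec}(Y_i)$, so that $x\sim\mathrm N(0,I/n)$. Let

$$B_k=(\Sigma_k^0)^{1/2}\,\Omega_k\,(\Sigma_k^0)^{1/2}.$$

A matrix attached to mode $k$ acts on $x$ by the $k$-mode product, and matrices attached to different modes commute. A list $B=(B_1,\dots,B_K)$ acts as the product $B_1\cdots B_K$. We write $A[B_k]$ for the list $A$ with its $k$-th entry replaced by $B_k$.

The Euclidean norm is $|\cdot|$ and the spectral norm is $\|\cdot\|_{\rm op}$. For symmetric matrices of order $m_k$, put

$$\overline{\mathrm{tr}}\,U=\frac{\mathrm{tr}\,U}{m_k},\qquad\|U\|=\frac{\|U\|_F}{\sqrt{m_k}},\qquad\ell(B_k)=\frac{\log\det B_k}{m_k},\qquad D(B_k)=\overline{\mathrm{tr}}(B_k-I)-\ell(B_k).$$

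For lists, put $d(A,B)^2=\sum_k\|A_k-B_k\|^2$. Up to an additive constant, $q/m$ equals

$$F_x(B)=f_x(B)+\sum_{k=1}^K\{P_k(B_k)-\ell(B_k)\},\qquad f_x(B)=\langle x,Bx\rangle, \tag{7}$$

where $P_k(B_k)=(\lambda_k/m)|\Omega_k|_{\rm off}$ is a seminorm of $B_k$. The true value of $B_k$ is $I$, and (6) says that $\ell(B_k)=0$ for $k\ge2$.

## 3. Optimization near the true parameter

Fix a constant $M>0$, to be chosen in the proof of Theorem 1. Define the compact set $\mathcal B=\mathcal B_1\times\cdots\times\mathcal B_K$ by

$$\mathcal B_k=\{B_k\succ0:\ D(B_k)\le Mr_k^2,\ \text{and }\ell(B_k)=0\text{ if }k\ge2\}.$$

In the lemmas, (5) is in force and $N$ is large. The letter $C$ denotes constants that depend only on $K$, and in particular not on $M$. The $o(1)$ terms are bounded by deterministic null sequences, which may depend on $M$ but are uniform in the matrices and vectors concerned.

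Every eigenvalue $z$ of $B_k\in\mathcal B_k$ satisfies $z-1-\log z\le Mm_kr_k^2\to0$. Hence

$$\|B_k-I\|_{\rm op}=o(1),\qquad D(B_k)=\big(\tfrac12+o(1)\big)\|B_k-I\|^2\qquad\text{on }\mathcal B_k. \tag{8}$$

Let $X_{(k)}$ be the $m_k\times(n/m_k)$ unfolding of $x$ along mode $k$. Put $S_k=m_kX_{(k)}X_{(k)}^T$, so that $\langle x,U_kx\rangle=\overline{\mathrm{tr}}(S_kU_k)$. Put also $\epsilon_k=m_k(\log m_k/n)^{1/2}$. Since $m_k\le m_k+s_k\le m_k^2$, we have $r_k\le\epsilon_k\le\sqrt{m_k}\,r_k\to0$.

**Lemma 1.** *Let $\mathcal E$ be the set of $x\in\mathbb R^n$ such that, for every $k$,*

$$\big||x|^2-1\big|\le r_1,\qquad\|S_k-I\|_{\rm op}\le\epsilon_k, \tag{9}$$

*and, for all symmetric $U_j,U_k$ attached to distinct modes,*

$$\big|\langle U_jx,U_kx\rangle-\overline{\mathrm{tr}}\,U_j\ \overline{\mathrm{tr}}\,U_k\big|\le\sqrt{\epsilon_1}\,\|U_j\|\,\|U_k\|. \tag{10}$$

*Then $\mathrm P(\mathcal E)\to1$.*

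The set $\mathcal E$ is compact and is invariant under orthogonal transformations of any mode. For $x\in\mathcal E$ and $A,B\in\mathcal B$,

$$|U_kx|\le2\|U_k\|,\qquad|Ax-Bx|\le C\,d(A,B). \tag{11}$$

The first bound holds because $|U_kx|^2=\overline{\mathrm{tr}}(S_kU_k^2)$. The second follows from the first and (8) by changing one factor at a time.

The next lemma says that the objective is nearly additive over the modes and grows quadratically in each of them.

**Lemma 2.** *Let $x\in\mathcal E$ and $A,B\in\mathcal B$.*

(i) *We have $f_x(B)-f_x(A)=\sum_k\{f_x(A[B_k])-f_x(A)\}+o(1)\,d(A,B)^2$, and the same holds for $F_x$.*

(ii) *If $A_k$ minimizes $F_x(A[\,\cdot\,])$ over $\mathcal B_k$, then $F_x(A[B_k])-F_x(A)\ge\|B_k-A_k\|^2/9$.*

Now fix a mode $k$. For $x\in\mathcal E$, let $A=A(x)$ minimize $F_x$ over $\{B\in\mathcal B:B_k=I\}$. We call $A$ the *restricted fit* for mode $k$. Apply part (i), and then part (ii) to each mode $j\ne k$. This gives, for all $B\in\mathcal B$,

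$$F_x(B)-F_x(A)\ \ge\ F_x(A[B_k])-F_x(A)-o(1)\|B_k-I\|^2+\frac1{10}\sum_{j\ne k}\|B_j-A_j\|^2. \tag{12}$$

Taking $B_k=I$ shows that the restricted fit is unique.

## 4. Asymptotic results

For the restricted fit $A=A(x)$ and a symmetric matrix $U$ attached to mode $k$, put

$$a=f_x(A),\qquad\phi_x(U)=\langle Ux,Ax\rangle-a\,\overline{\mathrm{tr}}\,U. \tag{13}$$

Thus $a-1$ and $\phi_x$ are the scale part and the traceless part of the score in mode $k$. Although $A$ is fitted to the same data, $\phi_x$ obeys the bound one would have if the other factors were known.

**Lemma 3.** (i) *On $\mathcal E$ we have $a=1+o(1)$. If $k=1$, then $|a-1|\le2r_1$.*

(ii) *For every fixed $U$ and every $t\ge1$,*

$$\mathrm P\big(x\in\mathcal E,\ |\phi_x(U)|>Ct\|U\|/\sqrt n\big)\le2e^{-t^2/2}.$$

**Theorem 1** (*Rate of Convergence*)**.** *There is a constant $c_*$, depending only on $K$ and $\tau$, with the following property. Assume (3)–(5) with $c_0\ge c_*$. Then, with probability tending to one, $q$ has a local minimizer $(\widehat\Omega_1,\dots,\widehat\Omega_K)$ subject to (6) such that*

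$$\|\widehat\Omega_k-\Omega_k^0\|_F^2\le C_*\,\frac{m_k(m_k+s_k)\log m_k}{Nm},\qquad k=1,\dots,K,$$

*where $C_*$ depends only on $\tau$, $c_0$ and $c_1$.*

For comparison, let $K=2$, $m_1=m_2=p$ and $s_1\asymp s_2\asymp p$. Condition (5) then reads $N\gg\log p$, while Assumption 5 of [12] requires $N\gg p\log p$.

The remaining two results explain the amendments and are not used in the proof of Theorem 1. The first rules out three readings of the printed theorem: minimization subject to $\Omega_2(1,1)=1$, unconstrained minimization, and unconstrained minimization followed by rescaling, as in Algorithm 1 of [5].

**Proposition 1** (*Normalization*)**.** *Let $K=2$, $m_1=m_2=p$, $N=p^3$ and $\eta=(\log p/N)^{1/2}$. Let $\Omega_2^0=I$, and let $\Omega_1^0$ be tridiagonal with diagonal entries $1$ and adjacent entries $1/4$. Take $\lambda_1=\lambda_2=c\sqrt p\,\eta$ for any fixed $c>0$. Then (3)–(5) hold with $c_0=c_1=c$, and $m_kr_k^2\asymp\eta^2$. For every fixed $L$, with probability tending to one, no pair with $\max_k\|\Omega_k-\Omega_k^0\|_F\le L\eta$ has either of the following properties:*

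(a) *$(\Omega_1,\Omega_2)$ is a local minimizer of $q$ subject to $\Omega_2(1,1)=1$;*

(b) *$(t\Omega_1,\Omega_2/t)$ is an unconstrained local minimizer of $q$ for some $t>0$.*

**Proposition 2** (*Growth and Tuning*)**.** *Already for $K=1$, the bound (1) can fail in each of the following cases:*

(i) *(3) and (4) hold with $c_0$ arbitrarily large, and $m_1r_1^2\to1$;*

(ii) *(3)–(5) hold with $c_0=1/4$.*

## 5. Conclusions and discussion

Under the determinant normalization, the penalized likelihood has a local optimum that attains the rate stated in [5] in every mode. The proof uses the growth of $N$ only through (5). It therefore also covers a single observed tensor with diverging dimensions, for example when $K\ge3$, the dimensions are comparable and $s_k=O(m_k)$. Lemmas 2 and 3 use only that each penalty is a non-random seminorm, so they apply to other such penalties as well. Like the statement in [5], Theorem 1 is an existence result. It does not show that a particular algorithm finds this optimum.

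## Appendix

We use three standard inequalities.

**(F1)** [14, Corollary 5.35]. Let $G$ be a $u\times v$ matrix of independent standard normal entries, with $u\le v$. With probability at least $1-2e^{-t^2/2}$, all its $u$ singular values are within $\sqrt u+t$ of $\sqrt v$. In particular, $\mathrm E\|G\|_{\rm op}^4\le Cv^2$.

**(F2)** [13, Theorem 4.1.1]. For fixed $u\times v$ matrices $W_i$ and independent uniform signs $\xi_i$, we have $\mathrm E\|\sum_i\xi_iW_i\|_{\rm op}\le\{2\log(u+v)\sum_i\|W_i\|_{\rm op}^2\}^{1/2}$. By symmetrization and Jensen's inequality, independent random matrices $W_i$ therefore satisfy

$$\mathrm E\Big\|\sum_i(W_i-\mathrm EW_i)\Big\|_{\rm op}\le\Big\{8\log(u+v)\sum_i\mathrm E\|W_i\|_{\rm op}^2\Big\}^{1/2}.$$

**(F3)** [1, Theorem 5.6]. If $x\sim\mathrm N(0,I/n)$ and $\psi$ is $L$-Lipschitz, then $\mathrm P(|\psi(x)-\mathrm E\psi|>tL/\sqrt n)\le2e^{-t^2/2}$ for all $t>0$.

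### Proof of Lemma 1

The variable $|x|^2$ has mean $1$ and variance $2/n=o(r_1^2)$. By (F1), applied to $\sqrt n\,X_{(k)}$ with $t=\sqrt{m_k}$, we have $\|S_k-I\|_{\rm op}=O_p(m_k/\sqrt n)=o_p(\epsilon_k)$. So (9) holds with probability tending to one.

For (10), cut $\sqrt n\,x$ into $T=n/(m_jm_k)$ independent standard normal matrices $G_i$ of size $m_j\times m_k$. Then

$$\langle U_jx,U_kx\rangle=\frac1n\sum_{i=1}^T\mathrm{tr}(U_jG_iU_kG_i^T)=\frac1n\,\mathrm{vec}(U_j)^T\Big(\sum_{i=1}^TG_i\otimes G_i\Big)\mathrm{vec}(U_k),$$

which has mean $\overline{\mathrm{tr}}\,U_j\ \overline{\mathrm{tr}}\,U_k$. Since $\|G_i\otimes G_i\|_{\rm op}=\|G_i\|_{\rm op}^2$, (F1) and (F2) show that the supremum of the left side of (10) over $\|U_j\|=\|U_k\|=1$ has expectation at most

$$C\,\frac{\sqrt{m_jm_k}}n\,\big(Tm_1^2\log m_1\big)^{1/2}=C\epsilon_1.$$

By Markov's inequality, (10) fails with probability at most $C\sqrt{\epsilon_1}\to0$. □

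### Proof of Lemma 2

Put $U_k=B_k-A_k$. By (8), every matrix on the segment from $A_k$ to $B_k$ is $I+o(1)$ in spectral norm.

(i) The function $f_x$ is linear in each factor. Taylor's formula along the segment from $A$ to $B$ therefore gives

$$f_x(B)-f_x(A)-\sum_k\{f_x(A[B_k])-f_x(A)\}=\sum_{j<k}\langle U_jx,W_{jk}U_kx\rangle,$$

where $W_{jk}$ is the product of the other $K-2$ factors at an intermediate point. Since $\|W_{jk}-I\|_{\rm op}=o(1)$, (10) and (11) show that each summand on the right is $\overline{\mathrm{tr}}\,U_j\ \overline{\mathrm{tr}}\,U_k+o(1)\|U_j\|\|U_k\|$.

In each summand $k\ge2$, so $\ell(A_k)=\ell(B_k)$. By Rolle's theorem, $\overline{\mathrm{tr}}(H^{-1}U_k)=0$ for some $H$ on the segment from $A_k$ to $B_k$. Hence

$$\overline{\mathrm{tr}}\,U_k=\overline{\mathrm{tr}}\{(I-H^{-1})U_k\}=o(1)\|U_k\|.$$

As $|\overline{\mathrm{tr}}\,U_j|\le\|U_j\|$, this proves (i) for $f_x$. The other terms of $F_x$ are exactly additive.

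(ii) Up to a constant, $F_x(A[\,\cdot\,])$ equals $h=g-\ell$, where $g=f_x(A[\,\cdot\,])+P_k$ is convex and positively homogeneous. Let $H=(A_k+B_k)/2$. Along the segment, $-\ell$ has second derivative $(1+o(1))\|U_k\|^2$. Therefore

$$\gamma:=\ell(H)-\tfrac12\{\ell(A_k)+\ell(B_k)\}=\big(\tfrac18+o(1)\big)\|U_k\|^2,\qquad h(H)\le\tfrac12\{h(A_k)+h(B_k)\}-\gamma. \tag{A.1}$$

If $k=1$, then $H\in\mathcal B_1$ by convexity of $D$, so $h(A_k)\le h(H)$.

If $k\ge2$, then $\ell(e^{-\gamma}H)=0$ and $D(e^{-\gamma}H)\le\overline{\mathrm{tr}}\,H-1=\frac12\{D(A_k)+D(B_k)\}$. Thus $e^{-\gamma}H\in\mathcal B_k$, and

$$h(A_k)\le h(e^{-\gamma}H)=h(H)+\gamma-(1-e^{-\gamma})g(H)\le h(H)+\gamma/2,$$

because $\gamma=o(1)$ and $g(H)\ge f_x(A[H])=1+o(1)$.

In both cases (A.1) gives $h(B_k)-h(A_k)\ge\gamma\ge\|U_k\|^2/9$. □

### Proof of Lemma 3

(i) The first claim follows from (8) and (9). Let $k=1$ and put $V_j=A_j-I$ for $j\ge2$. Then $\overline{\mathrm{tr}}\,V_j=D(A_j)=O(r_j^2)$ and $\|V_j\|=O(r_j)$. Lemma 2(i), applied to the lists $(I,\dots,I)$ and $A$, together with (9) and $r_j\le\epsilon_j$, gives

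$$a-|x|^2=\sum_{j\ge2}\big\{\overline{\mathrm{tr}}(S_jV_j)+o(1)\|V_j\|^2\big\}=O\Big(\sum_{j\ge2}\epsilon_jr_j\Big).$$

Now $\epsilon_jr_j=(m_jr_j^2)^{1/2}(m_j\log m_j/n)^{1/2}=o(r_1)$, by (5) and $m_j\le m_1$. So $|a-1|\le2r_1$ by (9).

(ii) Since $\phi_x(I)=0$, and removing the trace does not increase $\|U\|$, we may assume that $\mathrm{tr}\,U=0$. We show that $x\mapsto\phi_x(U)$ is centered and Lipschitz on $\mathcal E$.

Let $Q$ be an orthogonal matrix attached to mode $k$. If $B_k=I$, then $Q$ commutes with $B$, so $F_{Qx}(B)=F_x(B)$. Hence $A(Qx)=A(x)$ and $\phi_{Qx}(U)=\phi_x(Q^TUQ)$. The average of $Q^TUQ$ over the orthogonal group is $(\overline{\mathrm{tr}}\,U)I=0$. Both $\mathcal E$ and the law of $x$ are invariant under $Q$, so

$$\mathrm E\big[\phi_x(U)1_{\mathcal E}\big]=0. \tag{A.2}$$

Next let $x,y\in\mathcal E$, $A=A(x)$ and $A'=A(y)$. Adding (12) for $x$ with $B=A'$ to (12) for $y$ with $B=A$, and using (11), we obtain

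$$\tfrac15d(A,A')^2\le\big\langle x-y,\ A'(x+y)-A(x+y)\big\rangle\le C|x-y|\,d(A,A').$$

Thus $d(A,A')\le C|x-y|$. Since $U$ commutes with $A$ and $A'$, (8) and (11) give

$$|\phi_x(U)-\phi_y(U)|=\big|\langle x-y,AU(x+y)\rangle+\langle Uy,Ay-A'y\rangle\big|\le L|x-y|,\qquad L=C\|U\|.$$

The function $\psi(x)=\min_{y\in\mathcal E}\{\phi_y(U)+L|x-y|\}$ is $L$-Lipschitz on $\mathbb R^n$ and equals $\phi_x(U)$ on $\mathcal E$ [10]. By (A.2) and integration of (F3),

$$|\mathrm E\psi|\,\mathrm P(\mathcal E)=\big|\mathrm E[(\psi-\mathrm E\psi)1_{\mathcal E}]\big|\le\mathrm E|\psi-\mathrm E\psi|\le3L/\sqrt n.$$

Since $\mathrm P(\mathcal E)\ge1/2$, we have $|\mathrm E\psi|\le6L/\sqrt n$. The claim now follows from (F3). □

### Proof of Theorem 1

Let $c_*=3C\tau$, with $C$ from Lemma 3(ii). Put $b=4+\tau(c_0+2c_1)$ and $M=10b^2$. Let $x\in\mathcal E$, and let $\widehat B$ minimize $F_x$ over $\mathcal B$, with corresponding precision matrices $\widehat\Omega_k$. Fix $k$, let $A$ be the restricted fit for mode $k$, and write

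$$\Delta=\widehat\Omega_k-\Omega_k^0,\qquad R=(\Sigma_k^0)^{1/2},\qquad U=\widehat B_k-I=R\Delta R.$$

By (3), $\|\Delta\|_F\le\tau\sqrt{m_k}\,\|U\|$. Since $F_x(\widehat B)\le F_x(A)$, (12) and (13) give

$$o(1)\|U\|^2\ \ge\ F_x(A[\widehat B_k])-F_x(A)=aD(\widehat B_k)+(a-1)\ell(\widehat B_k)+\big\{\phi_x(U)+P_k(\widehat B_k)-P_k(I)\big\}. \tag{A.3}$$

We bound the three terms on the right.

By (8) and Lemma 3(i), the first term is $(\frac12+o(1))\|U\|^2$. The second vanishes for $k\ge2$. For $k=1$ it is at least $-4r_1\|U\|$, because $|a-1|\le2r_1$ and $|\ell(\widehat B_1)|\le2\|U\|$.

For the third term, apply Lemma 3(ii) with $t=3\sqrt{\log m_k}$ to the $m_k^2$ fixed matrices $R(e_ie_j^T+e_je_i^T)R/2$. Each has $\|\cdot\|$-norm at most $\tau/\sqrt{m_k}$. By linearity of $\phi_x$, outside an event of probability at most $2m_k^{-5/2}$,

$$|\phi_x(U)|\le\mu\sum_{i,j}|\Delta(i,j)|,\qquad\mu=c_0\Big(\frac{\log m_k}{nm_k}\Big)^{1/2}\le\frac{\lambda_k}m.$$

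At an off-diagonal zero of $\Omega_k^0$, the penalty increases by $(\lambda_k/m)|\Delta(i,j)|$, which absorbs the corresponding term of this sum. Only the $m_k$ diagonal entries and the $s_k$ other entries remain. By the Cauchy–Schwarz inequality and (4), the third term is therefore at least

$$-\Big(\mu\sqrt{m_k}+\frac{2\lambda_k}m\sqrt{s_k}\Big)\|\Delta\|_F\ \ge\ -\tau(c_0+2c_1)\,r_k\|U\|.$$

Thus (A.3) gives $(\frac12-o(1))\|U\|^2\le b\,r_k\|U\|$, and so $\|U\|\le3b\,r_k$. With probability tending to one this holds for all $k$. Then, by (8),

$$D(\widehat B_k)\le9b^2r_k^2<Mr_k^2,\qquad\|\widehat\Omega_k-\Omega_k^0\|_F^2\le9\tau^2b^2\,m_kr_k^2,\qquad k=1,\dots,K.$$

The first inequality shows that $\widehat B$ is interior to $\mathcal B$ relative to the constraint (6), so it is a local minimizer subject to (6). The second is the asserted rate. □

### Proof of Proposition 1

The eigenvalues of $\Omega_1^0$ lie in $[1/2,3/2]$, $s_1=2(p-1)$ and $s_2=0$, which gives the first assertions. Write $\lambda=c\sqrt p\,\eta$ and work on $\mathcal E$, where $\|S_2-I\|_{\rm op}\le\epsilon_2=\eta$.

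Take a pair within $L\eta$ of the truth. The gradient in $\Omega_2$ of the unpenalized part of $q$ is

$$\Gamma=N^{-1}\sum_iY_i^T\Omega_1Y_i-p\,\Omega_2^{-1}.$$

We have $N^{-1}\sum_iY_i^T\Omega_1^0Y_i=pS_2$ and $(1-2L\eta)\Omega_1^0\preceq\Omega_1\preceq(1+2L\eta)\Omega_1^0$. Also $|\Omega_k-\Omega_k^0|_{\rm off}\le Lp\eta\to0$. Hence

$$\|\Gamma\|_{\rm op}=O(p\eta),\qquad u:=|\Omega_1|_{\rm off}\sim p/2,\qquad v:=|\Omega_2|_{\rm off}=O(p\eta).$$

(a) The curve $\big(e^{-s}\Omega_1,\ e^s\Omega_2-(e^s-1)e_1e_1^T\big)$ preserves $\Omega_2(1,1)=1$. The likelihood is invariant under reciprocal scaling, so the derivative of $q$ along this curve at $s=0$ is $-\lambda(u-v)-\Gamma(1,1)$. This is not zero, since $\lambda(u-v)\sim cp^{3/2}\eta/2$ and $\Gamma(1,1)=O(p\eta)$.

(b) At such a minimizer, $\lambda(su+v/s)$ is stationary at $s=t$. So $t^2=v/u=O(\eta)$ and $v>0$. Choose $i\ne j$ with $\Omega_2(i,j)\ne0$. Stationarity in this entry gives $\lambda/t=|\Gamma(i,j)|$, whence $t^{-2}=O(p)$. Multiplying the two bounds gives $1=O(p\eta)$, which is impossible for large $p$. □

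### Proof of Proposition 2

Write $p=m_1$ and drop the mode index. Now $q$ is strictly convex, so its only local minimizer is the global minimizer $\widehat\Omega$.

(i) Let $p=3^j$, index the coordinates by $\mathbb F_3^j$, and put $H(u,v)=\cos(2\pi\,u\cdot v/3)$. The matrix $H/\sqrt p$ is the real part of a unitary matrix, so $\Omega^0=2I+H/\sqrt p$ has eigenvalues in $[1,3]$. Take $N=\lceil p^2\log p\rceil$ and $\lambda=c(\log p/N)^{1/2}\sim c/p$, with any fixed $c>3$. Then (3) and (4) hold with $c_0=c_1=c$, and $m_1r_1^2\to1$.

A fraction $1/3+o(1)$ of the off-diagonal entries of $H$ equal $1$, and the rest equal $-1/2$. Adding $\mathbf 1\mathbf 1^T/(2\sqrt p)$ to $\Omega^0$ therefore lowers the penalty by $(c/6+o(1))\sqrt p$. It also lowers $-\log\det$, and it raises the trace term by $\mathbf 1^TS\mathbf 1/(2\sqrt p)\le(1/2+o_p(1))\sqrt p$. Together with convexity, this gives

$$\Big(\frac c6-\frac12-o_p(1)\Big)\sqrt p\ \le\ q(\Omega^0)-q(\widehat\Omega)\ \le\ \big(\|S-\Sigma^0\|_F+\lambda p\big)\|\widehat\Omega-\Omega^0\|_F.$$

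Since $\mathrm E\|S-\Sigma^0\|_F^2\le2p^2/N\to0$, the squared error is at least a constant times $p$ with probability tending to one. The bound (1) would make it $O_p(1)$.

(ii) Take $\Omega^0=I$, $N=p^2$ and $\lambda=\frac14(\log p/N)^{1/2}$. With probability tending to one, $S(i,i)\ge1/2$ for all $i$. Given the observations of coordinate $i$, the entries $S(i,j)$, $j\ne i$, are independent $\mathrm N(0,S(i,i)/N)$. When $S(i,i)\ge1/2$, each exceeds $2\lambda$ in absolute value with probability at least $p^{-1/4+o(1)}$. By the binomial Chernoff bound, every row contains at least $\sqrt p$ such entries with probability tending to one.

Optimality gives $|\widehat\Omega^{-1}(i,j)-S(i,j)|\le\lambda$, so $\|\widehat\Omega^{-1}-I\|_F^2\ge p^{3/2}\lambda^2$ on this event. The bound (1) would give $\|\widehat\Omega-I\|_F^2=O_p(p\lambda^2)=o_p(1)$, and hence $\|\widehat\Omega^{-1}-I\|_F^2=O_p(p\lambda^2)$. This is a contradiction. □
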